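# The Gaussian measurement threshold of quasimonotone variational inequalities for signals with independent blocks

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a quasimonotone variational inequality can recover a signal from fewer linear measurements than a convex program. The measurements are Gaussian, the signal has $n$ independent blocks in $\mathbb R^p$ with a common law $\mu$, and the operator is fixed before the matrix and the signal are drawn. We determine the critical sampling ratio. Below it, with probability exponentially close to one, every nontrivial solution lies at distance at least $c\sqrt n$ from the signal, whichever quasimonotone operator is used. Above it, a blockwise maximal monotone operator recovers the signal exactly with probability tending to one. For sparse signals whose nonzero entries have an even density, the critical ratio is the Donoho–Tanner threshold, so quasimonotonicity gains nothing over $\ell_1$ minimization. In contrast, for almost every law on the three points $0,e_1,e_2$ of the plane, a monotone variational inequality needs strictly fewer measurements than every convex or quasiconvex regularizer.

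**MSC:** 47H05; 47J20; 60D05; 94A12

**Keywords:** Variational inequality problem; Quasimonotone operator; Viscosity method; Sparse recovery; Phase transition

## 1 Introduction

Let $A$ be a real $m\times N$ matrix, let $x\in\mathbb R^N$ be an unknown signal, and put $\Psi=\{g\in\mathbb R^N: Ag=Ax\}$. For a possibly multivalued operator $M$ on $\mathbb R^N$, the problem $VI(\Psi,M)$ asks for $g\in\Psi$ and $u\in Mg$ with

$$\langle u,h-g\rangle\ge0,\quad\forall h\in\Psi. \tag{1.1}$$

Since $\Psi$ is affine, (1.1) says that $u\in\operatorname{ran}A^T$. We write $S$ for the set of solutions $g$. As in [3], a solution is *nontrivial* if $u$ can be chosen nonzero. The dual solution set $S_D$ consists of the $g\in\Psi$ with $\langle v,h-g\rangle\ge0$ for all $h\in\Psi$ and $v\in Mh$. If $M$ is single-valued and continuous, then $S_D\subset S$.

Many recovery methods have the form (1.1), with $M$ expressing what is known about the signal. Basis pursuit,

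$$\min\{\|g\|_1: g\in\Psi\}, \tag{1.2}$$

corresponds to $M=\partial\|\cdot\|_1$. Pesquet et al. [13] proposed replacing the subdifferential of a regularizer by a general maximal monotone operator.

Ofem et al. [12] designed a viscosity subgradient extragradient method for quasimonotone problems, and applied it to (1.2) through the operator $g\mapsto A^T(Ag-Ax)$. Every point of $\Psi$ is a zero of that operator. The choice among these points is made by the contraction $f$ of the viscosity step [11], whose target is

$$g^*=P_\Psi f(g^*). \tag{1.3}$$

We call $g^*$ the *viscosity limit*. It is the only solution of $VI(\Psi,I-f)$. For the contraction $f(g)=g/5$ used in [12], it is the point of $\Psi$ of least Euclidean norm.

The method of [12] is meant for operators far more general than $\partial\|\cdot\|_1$ or $I-f$. This suggests the following question.

*How many measurements does the best quasimonotone operator need, and is this fewer than the best convex regularizer needs?*

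For a given convex regularizer and a Gaussian matrix, the number of measurements is well understood [2, 6–8, 16]. Traonmilin et al. [17] studied optimality among convex regularizers for uniform recovery guarantees. The closest work to ours is that of Celentano and Montanari [5]. For scalar priors, they bounded from below the error of convex penalized estimators, including nonseparable ones. They also obtained explicit error bounds under noise, which we do not attempt. Their analysis compares convex optimization problems, whereas (1.1) has no objective function in general. Without structural restrictions, decoders can do strictly better than (1.2) [18, 19].

We answer the question for Gaussian matrices, signals with independent identically distributed blocks, and operators that do not depend on $A$ or $x$. Let $X$ have the law $\mu$ of a block in $\mathbb R^p$, and let $W$ be an independent standard Gaussian vector in $\mathbb R^p$. Define

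$$\Delta(\mu)=\frac1p\inf_T\mathbb E\operatorname{dist}^2\big(W,T(X)\big),\qquad \Delta_c(\mu)=\frac1p\inf_\varphi\mathbb E\operatorname{dist}^2\big(W,\partial\varphi(X)\big). \tag{1.4}$$

Here $T$ ranges over the maximal monotone operators on $\mathbb R^p$, and $\varphi$ over the proper lower semicontinuous convex functions. The distance to the empty set is $+\infty$. Clearly $\Delta\le\Delta_c\le1$. We prove the following.

1. The critical value of $m/N$ for nontrivial solutions of quasimonotone problems is $\Delta(\mu)$, and monotone operators attain it (Theorems 3.3 and 3.5).
2. For finitely supported $\mu$, the critical value for quasiconvex regularizers is $\Delta_c(\mu)$ (Theorem 3.6).
3. For sparse signals whose nonzero blocks have a rotation invariant density, $\Delta(\mu)$ is the threshold of $\ell_1$ minimization, or of its group version (Corollary 4.1).
4. For almost every law on $\{0,e_1,e_2\}\subset\mathbb R^2$, we have $\Delta(\mu)<\Delta_c(\mu)$ (Theorem 4.2).

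Quasimonotonicity constrains only one of the two directions between any two signals, so the operator cannot be averaged over symmetries. We test it instead on an exchangeable pair of signals, a device that goes back to Stein [15]. Testing monotonicity on symmetric couplings, and cyclic monotonicity on longer cycles, is familiar from optimal transport [9]. Our positive recovery results use the Gaussian width method of [6, 10, 16].

Section 2 lists the tools, and Sect. 3 establishes the thresholds. Section 4 contains the applications and shows that the condition $S_D\neq\emptyset$ cannot replace quasimonotonicity. Section 5 concludes.

## 2 Preliminaries

We write $|\cdot|$ and $\|\cdot\|$ for the Euclidean norms of $\mathbb R^p$ and $\mathbb R^N$, and $B(y,r)$ for a closed ball. An operator $T$ on $\mathbb R^p$ acts blockwise on $(\mathbb R^p)^n$, and the resulting operator is denoted by $\mathbf T$.

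**Definition 2.1** A multivalued operator $M$, possibly with empty values, is

- $(a_1)$ *cyclically monotone* if $\sum_j\langle u_j,g_{j+1}-g_j\rangle\le0$ for every finite cycle of points $g_j$ and all $u_j\in Mg_j$;
- $(a_2)$ *monotone* if this holds for cycles of length two;
- $(a_3)$ *quasimonotone* if $\langle u,h-g\rangle>0$ implies $\langle v,h-g\rangle\ge0$ for all $u\in Mg$ and $v\in Mh$.

A function with values in $(-\infty,+\infty]$ is *quasiconvex* if its sublevel sets are convex.

**Lemma 2.2** ([14, Chap. 12], [1]) *In a Euclidean space the following hold.*

- *(i) Every monotone operator has a maximal monotone extension. Every cyclically monotone operator with nonempty graph is contained in the subdifferential of a proper lower semicontinuous convex function.*
- *(ii) A maximal monotone operator $T$ has closed convex values, and it has at most one value at Lebesgue almost every point. For $s>0$, the resolvent $(I+sT)^{-1}$ is everywhere defined and nonexpansive.*

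For a family $U(y)$ of subsets of the unit sphere of $\mathbb R^N$, put

$$\sigma(y,z)=\sup_{u\in U(y)}\langle u,z\rangle,\qquad \sup\emptyset=-\infty.$$

**Lemma 2.3** ([10]; see also [6]) *Let $U$ have a Borel graph. Let $x$ be a random vector, $Z$ a standard Gaussian vector, and $E$ a uniformly distributed subspace of codimension $q\geq1$, all independent. Then, for every $\ell$,*

$$\mathbb P\big(E\cap U(x)\ne\emptyset\big)\le2\,\mathbb P\big(\sigma(x,Z)>\ell\big)+\exp\Big(-\tfrac12(\sqrt q-\ell-2)_+^2\Big).$$

*Proof* For a fixed nonempty set $U(y)$, Gordon's theorem bounds the probability of intersection by $\exp(-\frac12(\sqrt q-1-\mathbb E\sigma(y,Z))_+^2)$. The variance of $\sigma(y,Z)$ is at most $1$. Hence $\mathbb E\sigma(y,Z)\le\ell+1$ whenever $\mathbb P(\sigma(y,Z)>\ell)\le\frac12$. Markov's inequality bounds the probability of the remaining values of $x$. $\square$

**Lemma 2.4** (Hoeffding and bounded differences inequalities, see [4])

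- *(i) If $Y$ is a sum of independent variables with values in intervals of lengths $l_i$, then $\mathbb P(Y\le\mathbb EY-t)\le\exp(-2t^2/\sum l_i^2)$ for $t>0$.*
- *(ii) If $y$ has $n$ independent components and $d_H$ is the Hamming distance, then $\mathbb P(y\in B)\,\mathbb P(d_H(y,B)\ge tn)\le e^{-t^2n}$ for $t>0$.*

## 3 Main results

The following assumptions are in force from now on.

- $(C_1)$ The block length $p$ and the law $\mu$ are fixed, and $N=np$. The blocks $x_1,\dots,x_n$ of $x$ are independent with law $\mu$.
- $(C_2)$ We have $m<N$. The entries of $A$ are independent standard Gaussian variables, independent of $x$.
- $(C_3)$ Operators, contractions and regularizers are deterministic. They may depend on $\mu$, $m$ and $n$.

Let $\bar\mu$ be the law of $(X,W)$ on $\Omega=\mathbb R^p\times\mathbb R^p$, whose points we write as $\omega=(\xi,z)$. A *kernel* is a bounded Borel function $\kappa:\Omega^2\to[0,\infty)$ that vanishes when $|\xi-\xi'|>R$, for some $R>0$. It is *symmetric* if $\kappa(\omega,\omega')=\kappa(\omega',\omega)$. It is *balanced* if

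$$\int\kappa(\omega,\omega')\,d\bar\mu(\omega')=\int\kappa(\omega',\omega)\,d\bar\mu(\omega')\quad\text{for all }\omega.$$

Its *drift* is the bounded function

$$b(\omega)=\int\kappa(\omega,\omega')(\xi'-\xi)\,d\bar\mu(\omega').$$

**Lemma 3.1** *If $\delta<\Delta(\mu)$, some symmetric kernel has a drift with*

$$\mathbb E|W-b(X,W)|^2<p(1-\delta). \tag{3.1}$$

*If $\delta<\Delta_c(\mu)$, some balanced kernel has this property.*

*Proof* In either case the drifts form a convex cone $\mathcal C$ in $L^2(\bar\mu;\mathbb R^p)$. Let $u$ belong to the polar cone $\mathcal C^\circ$, and let $\mathcal G$ be the support of the law of $(X,u(X,W))$.

Take a finite cycle of points $(\xi_j,v_j)\in\mathcal G$. The sets

$$B_j=\{\omega:|\xi-\xi_j|+|u(\omega)-v_j|<\epsilon\}$$

have positive measure. The kernel

$$\kappa(\omega,\omega')=\sum_j\frac{1_{B_j}(\omega)\,1_{B_{j+1}}(\omega')}{\bar\mu(B_j)\,\bar\mu(B_{j+1})}$$

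is balanced, and it is symmetric when the cycle has length two. The inner product of its drift with $u$ tends to $\sum_j\langle v_j,\xi_{j+1}-\xi_j\rangle$ as $\epsilon\to0$. Therefore $\mathcal G$ is monotone in the first case and cyclically monotone in the second.

We have $(X,u)\in\mathcal G$ almost surely. By Lemma 2.2(i), $\mathbb E|W-u|^2$ is thus at least $p\Delta(\mu)$, respectively $p\Delta_c(\mu)$. Moreau's decomposition gives

$$\operatorname{dist}^2(W,\mathcal C)=p-\operatorname{dist}^2(W,\mathcal C^\circ),$$

and (3.1) follows. $\square$

The next lemma is the main step.

**Lemma 3.2** *Let $\delta>0$. In each of the following two situations there are $c_0,c_1>0$ and $n_0$, depending only on $\mu$ and $\delta$, for which the conclusion below holds with $r=c_0\sqrt n$ and $n\ge n_0$.*

*(a) We have $\delta<\Delta(\mu)$, the family $U$ has a closed graph, and*

$$\min\{\langle u,y'-y\rangle,\langle u',y-y'\rangle\}\le2r,\quad\forall u\in U(y),\ u'\in U(y'). \tag{3.2}$$

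*(b) The law $\mu$ has finite support and $\delta<\Delta_c(\mu)$. The sets $U(y)$ are closed, and there is a total preorder $\preceq$ on $(\operatorname{supp}\mu)^n$ with*

$$\langle u,y'-y\rangle\le2r,\quad\forall u\in U(y),\ y'\preceq y. \tag{3.3}$$

*Conclusion: a uniformly distributed subspace of dimension at most $\delta N+1$, independent of $x$, meets $U(x)$ with probability at most $e^{-c_1n}$.*

*Proof* Choose $\delta_1>\delta$ below the relevant threshold, and take a kernel from Lemma 3.1 for $\delta_1$. Choose $\eta,\tau>0$ with

$$\sqrt{p(1-\delta_1)}+2\eta<\sqrt{p(1-\delta)},\qquad \tau\sup\kappa\le\tfrac12,$$

and put $r=\tau\eta\sqrt n/8$.

Consider the following Markov step on $\Omega$. From $\omega$, draw $\omega'$ with law $\bar\mu$. Move to $\omega'$ with probability $\tau\kappa(\omega,\omega')$, and stay at $\omega$ otherwise. This step preserves $\bar\mu$, because $\kappa$ is balanced.

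Let $Z$ be a standard Gaussian vector in $\mathbb R^N$, independent of $x$. Apply the step independently to the $n$ blocks of $\boldsymbol\omega=(x,Z)$, and call the result $\boldsymbol\omega^+=(x^+,Z^+)$. Write $\mathbf b=(b(x_i,Z_i))_{i\le n}$. Then

$$\mathbb E[x^+-x\mid\boldsymbol\omega]=\tau\mathbf b,\qquad|x_i^+-x_i|\le R.$$

Define

$$G=\{\boldsymbol\omega:\sigma(x,\mathbf b)>\eta\sqrt n\},\qquad\beta=\mathbb P(\boldsymbol\omega\in G).$$

For each $\boldsymbol\omega\in G$ there is $u\in U(x)$ with $\langle u,\tau\mathbf b\rangle>8r$. By Lemma 2.4(i), this $u$ satisfies

$$\mathbb P\big(\langle u,x^+-x\rangle\le4r\mid\boldsymbol\omega\big)\le e^{-8r^2/R^2}. \tag{3.4}$$

*Claim a: In situation (a), $\beta\le2e^{-8r^2/R^2}$.*

The transition operator of one block is self-adjoint on $L^2(\bar\mu)$, since $\kappa$ is symmetric. It is the average of the identity and a self-adjoint Markov operator, so it is positive semidefinite. Its $n$-th tensor power $P$ is therefore self-adjoint and positive semidefinite, and $P1=1$. Hence the pair $(\boldsymbol\omega,\boldsymbol\omega^+)$ is exchangeable, and

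$$\mathbb P(\boldsymbol\omega\in G,\ \boldsymbol\omega^+\in G)=\beta^2+\langle1_G-\beta,P(1_G-\beta)\rangle\ge\beta^2.$$

By (3.2), at least one of $\sigma(x,x^+-x)$ and $\sigma(x^+,x-x^+)$ is at most $2r$. Exchangeability and (3.4) now give

$$\beta^2\le2\,\mathbb P\big(\boldsymbol\omega\in G,\ \sigma(x,x^+-x)\le2r\big)\le2\beta e^{-8r^2/R^2}.$$

*Claim b: In situation (b), $\beta^2\le8e^{-t^2n}$ for large $n$, where $t>0$ does not depend on $n$.*

Choose a median $y^0$ of $x$ on $G$ for the preorder. Thus both $G\cap\{x\succeq y^0\}$ and $G\cap\{x\preceq y^0\}$ have probability at least $\beta/2$. Let $B=\{y:y\preceq y^0\}$, so that $\mathbb P(x\in B)\ge\beta/2$.

Suppose that $\boldsymbol\omega\in G$ and $x\succeq y^0$, and take $u$ as in (3.4). By (3.3), $\langle u,y-x\rangle\le2r$ for all $y\in B$. For large $n$, (3.4) then shows that $\operatorname{dist}(x^+,B)>2r$ with conditional probability at least $\frac12$.

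This event implies $d_H(x^+,B)\ge tn$, where $d_H$ counts blocks and $tn=4r^2/\operatorname{diam}^2(\operatorname{supp}\mu)$. The diameter is positive, since $\Delta_c$ vanishes for a point mass. As $x^+$ has the law of $x$, Lemma 2.4(ii) gives $(\beta/2)(\beta/4)\le e^{-t^2n}$.

*Claim c: The conclusion holds.*

The function $b$ is bounded, so (3.1) and Chernoff's bound give $\|Z-\mathbf b\|^2\le N(1-\delta_1)$ outside an event of exponentially small probability. By Claims a and b, outside another such event,

$$\sigma(x,Z)\le\|Z-\mathbf b\|+\sigma(x,\mathbf b)\le\big(\sqrt{p(1-\delta_1)}+\eta\big)\sqrt n=:\ell.$$

The subspace has codimension $q\ge(1-\delta)N-1$, so $\sqrt q-\ell-2\ge\eta\sqrt n-3$. Lemma 2.3 completes the proof. $\square$

We can now show that quasimonotone operators fail below $\Delta(\mu)$.

**Theorem 3.3** *Assume $(C_1)$–$(C_3)$ and let $0<\delta<\Delta(\mu)$. There are $c>0$ and $n_0$, depending only on $\mu$ and $\delta$, with the following property. Let $n\ge n_0$ and $m\le\delta N$, and let $M$ be any quasimonotone operator on $\mathbb R^N$. Then, outside an event of probability at most $e^{-cn}$:*

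- *(i) We have $Mg\cap\operatorname{ran}A^T\subset\{0\}$ for every $g\in B(x,c\sqrt n)$. In particular, $VI(\Psi,M)$ has no nontrivial solution in this ball.*
- *(ii) If $M$ is single-valued and continuous on $\mathbb R^N$, then either $S_D=\emptyset$ or $S\not\subset B(x,c\sqrt n)$.*

*In particular, for every contraction $f$, the viscosity limit satisfies $\|g^*-x\|>c\sqrt n$ with probability at least $1-e^{-cn}$.*

*Proof* Take $r,c_0,c_1$ from Lemma 3.2(a), and put $c=\min\{c_0/4,c_1\}$. Let the graph of $U$ be the closure of

$$\{(y,u/\|u\|): u\in Mg\setminus\{0\}\text{ for some }g\in B(y,r)\}.$$

Consider two points $(y,u)$ and $(y',u')$ of this set, arising from $g$ and $g'$. If $\langle u,y'-y\rangle>2r$, then $\langle u,g'-g\rangle>0$. Quasimonotonicity gives $\langle u',g'-g\rangle\ge0$, and so $\langle u',y-y'\rangle\le2r$. This is (3.2), which passes to the closure.

Let $a$ be a further independent standard Gaussian vector, and put $E=\operatorname{ran}A^T+\mathbb Ra$. By Lemma 3.2, $E\cap U(x)=\emptyset$ outside an event of probability at most $e^{-c_1n}$. This proves (i).

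For (ii), suppose that $g_0\in S_D$ and $S\subset B(x,r/4)$. Then $g_0\in B(x,r/4)$. The sphere $\Sigma=\{h\in\Psi:\|h-g_0\|=3r/4\}$ lies in $B(x,r)$ and contains no solution. Hence $F=P_{\ker A}M$ does not vanish on $\Sigma$.

Since $\langle Fh,h-g_0\rangle\ge0$, the map $F/\|F\|$ is homotopic on $\Sigma$ to the outward unit normal. For large $n$ we have $\dim\ker A\ge2$, so this map has degree one and is onto the unit sphere of $\ker A$. Thus $Fh$ is a positive multiple of $P_{\ker A}a$ for some $h\in\Sigma$. It follows that $Mh/\|Mh\|\in E\cap U(x)$, a contradiction.

Finally, $M=I-f$ is continuous and monotone, and $S=S_D=\{g^*\}$. $\square$

*Remark 3.4* We comment on the scope of Theorem 3.3.

(1) Convex side constraints are covered. If $M$ is quasimonotone on a convex set $K$, then so is the sum of $M$ and the normal cone operator of $K$.

(2) Part (i) does not require $g\in\Psi$. For arbitrary noisy data $d$, it applies to every solution of $0\in A^T(Ag-d)+Mg$ with $Ag\ne d$.

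(3) By a union bound, $M$ may be selected from $e^{cn/2}$ prescribed operators after seeing the data. The failure bound then becomes $e^{-cn/2}$.

(4) Trivial solutions have to be excluded. Let $\Sigma_k$ be the set of $k$-sparse vectors, and let $e\ne0$. The operator $Mg=\operatorname{dist}(g,\Sigma_k)\,e$ is Lipschitz continuous and quasimonotone. If $x\in\Sigma_k$ and $k<m<N$, then almost surely $S=\{x\}$, but this solution is trivial and $S_D=\emptyset$.

Next we show that the threshold is attained.

**Theorem 3.5** *Assume $(C_1)$–$(C_3)$ and let $m\ge\delta N$ with $\delta>\Delta(\mu)$. Let $T$ be any maximal monotone operator on $\mathbb R^p$ with $\mathbb E\operatorname{dist}^2(W,T(X))<\delta p$.*

- *(i) With probability tending to one, $x$ is the only solution of $VI(\Psi,\mathbf T)$.*
- *(ii) Suppose that $\mathbb E|X|^2<\infty$, and let $\epsilon>0$. For every sufficiently small $s>0$, the viscosity limit of the contraction $f=(1+s^2)^{-1}(I+s\mathbf T)^{-1}$ satisfies $\|g^*-x\|\le\epsilon\sqrt n$ with probability tending to one.*

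*Proof* Fix $\delta_1<\delta$ with $\mathbb E\operatorname{dist}^2(W,T(X))<\delta_1p$. Let $\hat u$ be the projection of an independent standard Gaussian vector $Z$ onto $\mathbf Tx$. By the law of large numbers, $\|Z-\hat u\|\le\sqrt{\delta_1N}$ with probability tending to one.

(i) Let $U(x)$ be the set of unit vectors $\zeta$ with $\langle u,\zeta\rangle\le0$ for all $u\in\mathbf Tx$. Then $\sigma(x,Z)\le\|Z-\hat u\|$. By Lemma 2.3, $\ker A$ misses $U(x)$ with probability tending to one.

On this event the convex set $\mathbf Tx$ meets $\operatorname{ran}A^T$, since otherwise separation would give a vector in $\ker A\cap U(x)$. Hence $x\in S$. If $g\in S$, monotonicity gives $\langle u,g-x\rangle\le0$ for all $u\in\mathbf Tx$, and therefore $g=x$.

(ii) Put $\zeta=g^*-x\in\ker A$ and $v=s^{-1}(g^*-(I+s\mathbf T)^{-1}g^*)$. Then $v\in\mathbf T(g^*-sv)$, and (1.3) gives $\langle v+sg^*,\zeta\rangle=0$. For every $u\in\mathbf Tx$, monotonicity yields

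$$\langle u,\zeta\rangle\le\langle v,\zeta\rangle+s\langle u-v,v\rangle=-s\langle x+\zeta,\zeta\rangle+s\langle u-v,v\rangle\le\frac s4\big(\|x\|^2+\|u\|^2\big).$$

If $\|\zeta\|>\epsilon\sqrt n$, then $\zeta/\|\zeta\|$ belongs to the set $U(x)$ of unit vectors $e$ with

$$\langle u,e\rangle\le\frac{s(\|x\|^2+\|u\|^2)}{4\epsilon\sqrt n},\quad\forall u\in\mathbf Tx.$$

The blocks of $x$ and $\hat u$ are square integrable. Thus, for some constant $K$ independent of $s$, we have $\|x\|^2+\|\hat u\|^2\le Kn$ with probability tending to one. In that case

$$\sigma(x,Z)\le\sqrt{\delta_1N}+\frac{sK\sqrt n}{4\epsilon}.$$

For small $s$, Lemma 2.3 shows that $\ker A$ misses $U(x)$ with probability tending to one. $\square$

The corresponding result for minimization problems is as follows.

**Theorem 3.6** *Assume $(C_1)$–$(C_3)$ and let $\mu$ have finite support.*

- *(i) Let $0<\delta<\Delta_c(\mu)$. There are $c>0$ and $n_0$ such that the following holds for $n\ge n_0$, $m\le\delta N$ and every quasiconvex function $\phi$ on $\mathbb R^N$. Outside an event of probability at most $e^{-cn}$, the set of minimizers of $\phi$ over $\Psi$ is either empty or not contained in $B(x,c\sqrt n)$.*
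- *(ii) If $m\ge\delta N$ with $\delta>\Delta_c(\mu)$, there is a convex $\varphi$ such that, with probability tending to one, $x$ is the only minimizer of $\sum_i\varphi(g_i)$ over $\Psi$.*

*Proof* (i) Take $r$ from Lemma 3.2(b). Write $y'\preceq y$ if for every $g\in B(y,r)$ there is $g'\in B(y',r)$ with $\phi(g')\le\phi(g)$. This is a total preorder. Let $U(y)$ be the closure of the set of unit vectors $u$ such that, for some $g\in B(y,r)$,

$$\{h:\phi(h)\le\phi(g)\}\subset\{h:\langle u,h-y\rangle\le r\}.$$

Then (3.3) holds.

Take $a$ and $E$ as in the proof of Theorem 3.3, and let $\hat a$ be the unit vector along $P_{\ker A}a$. Suppose that $g$ is a minimizer and that all minimizers lie in $B(x,r/2)$. The convex set $\{\phi\le\phi(g)\}$ is then disjoint from the affine set

$$x+r\hat a+(\ker A\cap a^\perp)\subset\Psi.$$

Separation gives a unit vector $u\in E$ with $\langle u,h-x\rangle\le r$ whenever $\phi(h)\le\phi(g)$. Thus $u\in E\cap U(x)$, and Lemma 3.2(b) bounds the probability of this event.

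(ii) Choose $\varphi$ with $\mathbb E\operatorname{dist}^2(W,\partial\varphi(X))<\delta p$, and put $T=\partial\varphi$. By the proof of Theorem 3.5(i), with probability tending to one every nonzero $\zeta\in\ker A$ satisfies $\langle u,\zeta\rangle>0$ for some $u\in\mathbf Tx$. The subgradient inequality gives the claim. $\square$

## 4 Applications

### 4.1 Application to sparse recovery

**Corollary 4.1** *Let $0<\rho<1$. Suppose that a block is zero with probability $1-\rho$, and otherwise has a law $\nu$ with a rotation invariant density (an even density if $p=1$). Then*

$$\Delta(\mu)=\Delta_c(\mu)=\frac1p\min_{\theta\ge0}\Big\{\rho(p+\theta^2)+(1-\rho)\,\mathbb E(|W|-\theta)_+^2\Big\}. \tag{4.1}$$

*The minimum is attained at some $\theta>0$, and $T=\theta\,\partial|\cdot|$ is optimal in (1.4).*

*Proof* Let $T$ have finite cost in (1.4). Then $K=T(0)$ is nonempty. By Lemma 2.2(ii), $T\xi$ is a single point for $\nu$-almost every $\xi$.

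Let $s_K$ be the support function of $K$, and let $\theta\ge0$ be its mean over the unit sphere. Monotonicity gives $|T\xi|\ge s_K(\xi/|\xi|)$. In particular $\theta$ is finite, and Jensen's inequality gives

$$\int\mathbb E|W-T\xi|^2\,d\nu(\xi)=p+\int|T\xi|^2\,d\nu(\xi)\ge p+\theta^2.$$

Moreover, $\operatorname{dist}(W,K)\ge(|W|-s_K(W/|W|))_+$. The length and direction of $W$ are independent, so Jensen's inequality also gives

$$\mathbb E\operatorname{dist}^2(W,K)\ge\mathbb E(|W|-\theta)_+^2.$$

Both bounds are equalities for $T=\theta\,\partial|\cdot|$. The expression in (4.1) is coercive and has negative derivative at $\theta=0$. $\square$

For $p=1$, formula (4.1) is the Donoho–Tanner threshold of (1.2) [2, 8, 16]. For $p>1$, it is the threshold of minimizing $\sum_i|g_i|$ [2, 7]. Thus, for these signals, no quasimonotone operator lowers the threshold of $\ell_1$ minimization, even for approximate recovery. When $\nu$ has a finite second moment, Theorem 3.5(ii) shows that the viscosity method reaches this threshold with a scaled soft thresholding map as its contraction.

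### 4.2 Application to signals with three-point blocks

On the line every maximal monotone operator is a subdifferential, so $\Delta=\Delta_c$ whenever $p=1$. This fails in the plane. Let $\triangle$ be the triangle with vertices $\xi_0=0$, $\xi_1=e_1$, $\xi_2=e_2$, and let $Q$ be the rotation by $\pi/2$.

**Theorem 4.2** *Assume $(C_1)$–$(C_3)$ with $p=2$, and let $\mu$ have masses $\mu_i>0$ at the points $\xi_i$. For Lebesgue almost every choice of the masses,*

$$\Delta(\mu)<\Delta_c(\mu).$$

*More precisely, there are $v\in\mathbb R^2$, $s\ne0$ and $0<\delta_1<\delta_2$ with the following properties for $\delta_1N\le m\le\delta_2N$.*

- *(i) With probability tending to one, $x$ is the only solution of the variational inequality on the polytope $\Psi\cap\triangle^n$ with the affine monotone operator $Mg=(v+sQg_i)_{i\le n}$.*
- *(ii) Every quasiconvex regularizer on $\mathbb R^N$ fails in the sense of Theorem 3.6(i).*

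*Proof* Indices are taken modulo $3$. Let $D_i$ be the tangent cone of $\triangle$ at $\xi_i$. The operator $T=v+sQ+N_\triangle$, where $N_\triangle$ is the normal cone operator, is maximal monotone. Its cost is

$$\Phi(v,s)=\mathbb E\operatorname{dist}^2(W,T(X))=\sum_i\mu_i\,\mathbb E\big|P_{D_i}(W-v-sQ\xi_i)\big|^2.$$

If a convex function $\varphi$ is finite at the vertices, and $v$ is the gradient of its affine interpolant there, then $\partial\varphi(\xi_i)\subset v+N_\triangle(\xi_i)$. Equality holds for $\langle v,\cdot\rangle$ plus the indicator function of $\triangle$. Consequently

$$2\Delta_c(\mu)=\min_v\Phi(v,0).$$

The minimum is attained, because the three normal cones have only the origin in common and so $\Phi(\cdot,0)$ is coercive.

It suffices to show that $\partial_s\Phi(v,0)\ne0$ at a minimizer $v$. For a suitable small $s$ we can then choose $\Phi(v,s)/2<\delta_1<\delta_2<\Delta_c(\mu)$ and apply Theorems 3.5 and 3.6. The problem in (i) coincides with $VI(\Psi,\mathbf T)$ by the normal cone sum rule for polyhedra.

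Write

$$\mathbb EP_{D_i}(W-v)=\sum_{j\ne i}\lambda_{ij}(v)(\xi_j-\xi_i).$$

The coefficients are positive. They are real analytic in $v$, being Gaussian convolutions of Lipschitz functions. Put $q_i=\mu_i\lambda_{i,i+1}-\mu_{i+1}\lambda_{i+1,i}$. Differentiation gives

$$\nabla_v\Phi(v,0)=-2\sum_iq_i(\xi_{i+1}-\xi_i),\qquad\partial_s\Phi(v,0)=-2\sum_iq_i\langle\xi_{i+1},Q\xi_i\rangle=-2q_1.$$

At a minimizer, the first formula forces $q_0=q_1=q_2$. If also $\partial_s\Phi(v,0)=0$, all $q_i$ vanish. Then $v$ determines the masses smoothly through $\mu_j/\mu_0=\lambda_{0j}/\lambda_{j0}$, and

$$L(v):=\sum_i\log\frac{\lambda_{i,i+1}(v)}{\lambda_{i,i-1}(v)}=0. \tag{4.2}$$

Condition (4.2) is Kolmogorov's criterion for reversibility of the rates $\lambda_{ij}$. If the analytic function $L$ is not identically zero, its zero set is null. The exceptional masses then lie in a smooth image of a null subset of $\mathbb R^2$, which is null in the simplex. We finish by showing that $\nabla L(0)\ne0$.

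Let $D$ be a planar cone of angle $\alpha<\pi$ with unit edge vectors $e,e'$, and write $\mathbb EP_D(W-v)=a(v)e+a'(v)e'$. The projection of $W$ falls in the interior of $D$ with probability $\alpha/2\pi$, and in the relative interior of each edge with probability $\frac14$. Integrating over these regions gives

$$a(0)=a'(0)=\frac{1+\tan(\alpha/2)}{2\sqrt{2\pi}},\qquad \mathbb E\,\nabla P_D(W)=\frac\alpha{2\pi}I+\frac14\big(ee^T+e'e'^T\big).$$

Since $a-a'=\langle ae+a'e',e-e'\rangle/(1-\cos\alpha)$, we obtain

$$\nabla\log\frac a{a'}(0)=-2\sqrt{2\pi}\,k(\alpha)(e-e'),\qquad k(\alpha)=\frac{\dfrac{\alpha}{2\pi(1-\cos\alpha)}+\dfrac14}{1+\tan(\alpha/2)}.$$

Here $k(\pi/2)=\frac14$ and $k(\pi/4)=\frac{1+2\sqrt2}8$.

At $\xi_i$, let $e$ point towards $\xi_{i+1}$ and $e'$ towards $\xi_{i-1}$. At $\xi_0$ we have $e-e'=(1,-1)$. The vectors $e-e'$ at $\xi_1$ and $\xi_2$ add up to $(1-\sqrt2)(1,-1)$. Edge lengths contribute only constants to the logarithms in (4.2). Therefore

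$$\nabla L(0)=-2\sqrt{2\pi}\Big(\frac14-\frac{(\sqrt2-1)(1+2\sqrt2)}8\Big)(1,-1)=-2\sqrt{2\pi}\,\frac{\sqrt2-1}8\,(1,-1)\ne0.\qquad\square$$

### 4.3 Recovery without quasimonotonicity

Ofem et al. [12] also consider operators that are not quasimonotone but satisfy $S_D\ne\emptyset$. This condition alone does not produce the barrier of Theorem 3.3(i). Nonconvex penalties are known to improve on $\ell_1$ minimization [19]. We check that a small concave perturbation does so while preserving the dual inequality on all of $\Psi$.

**Proposition 4.3** *Let $p=1$, and let $\mu$ and the optimal $\theta$ be as in Corollary 4.1. Put $\chi(t)=\max\{-1,\min\{t,1\}\}$, and let $M$ act coordinatewise as $\theta\,\partial|\cdot|-\epsilon\chi$. For every sufficiently small $\epsilon>0$ there is $\delta<\Delta(\mu)$ with the following property. If $m\ge\delta n$, then with probability tending to one $S=S_D=\{x\}$, and $x$ is a nontrivial solution.*

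*Proof* Let $T=\theta\,\partial|\cdot|$ and $t_0=\frac\theta2\mathbb E|\chi(X)|>0$. Define

$$\psi_1(\xi,z)=\frac{\operatorname{dist}^2(z+\epsilon\chi(\xi),T\xi)}{1-2\epsilon t_0},$$

$$\psi_2(\xi,z)=\sup_{\tau\in\mathbb R}\big\{2\big(z-\theta\operatorname{sgn}(\xi+t_0\tau)\big)\tau+2\epsilon|\tau|-\tau^2\big\}.$$

Since $\Delta\le1$, for small $\epsilon$ we have

$$\mathbb E\psi_1(X,W)=\frac{\Delta-4\epsilon t_0+O(\epsilon^2)}{1-2\epsilon t_0}<\Delta.$$

For $\epsilon=0$, monotonicity of $T$ gives $\psi_2\le\operatorname{dist}^2(z,T\xi)$. This inequality is strict when $\xi>0$ and $z<\theta-\xi/t_0$. Indeed, the maximizer of $2(z-\theta)\tau-\tau^2$ then lies in the region $\tau<-\xi/t_0$, where the sign has changed. By dominated convergence, $\mathbb E\psi_2(X,W)<\Delta$ for small $\epsilon$. Fix such an $\epsilon<\theta$, and choose

$$\max_j\mathbb E\psi_j(X,W)<\delta_1<\delta<\Delta.$$

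Suppose that $\|\zeta\|^2=\delta_1n$, $t>0$, $v\in M(x+t\zeta)$ and $\langle v,\zeta\rangle\le0$. For an independent standard Gaussian vector $Z$,

$$2\langle Z,\zeta\rangle-\delta_1n\le\sum_i\big(2(Z_i-v_i)\zeta_i-\zeta_i^2\big).$$

*Case 1: $t\le t_0$.* Since $T$ is monotone and $\chi$ is $1$-Lipschitz,

$$v_i\zeta_i\ge(u-\epsilon\chi(x_i))\zeta_i-\epsilon t_0\zeta_i^2,\quad\forall u\in Tx_i.$$

Hence the $i$-th term is at most $\psi_1(x_i,Z_i)$.

*Case 2: $t>t_0$.* Now $v_i\zeta_i\ge\theta\operatorname{sgn}(x_i+t_0\zeta_i)\zeta_i-\epsilon|\zeta_i|$. Hence the $i$-th term is at most $\psi_2(x_i,Z_i)$.

With probability tending to one, both sums $\sum_i\psi_j(x_i,Z_i)$ are at most $\delta_1n$. Then $\langle Z,\zeta/\|\zeta\|\rangle\le\sqrt{\delta_1n}$ for all such $\zeta$. By Lemma 2.3, with probability tending to one none of them lies in $\ker A$, that is,

$$\langle v,h-x\rangle>0,\quad\forall h\in\Psi\setminus\{x\},\ v\in Mh. \tag{4.3}$$

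Thus $x\in S_D$, and no other point lies in $S$. Applying (4.3) at midpoints shows that no other point lies in $S_D$.

If $x\notin S$, strict separation gives $\zeta\in\ker A$ with $\langle u,\zeta\rangle<0$ on the compact convex set $Mx$. By upper semicontinuity this persists on $M(x+t\zeta)$ for small $t>0$, contrary to (4.3). Finally, $0\notin Mx$ whenever $x\ne0$, because $\epsilon<\theta$. $\square$

## 5 Conclusion

For Gaussian measurements of signals with independent identically distributed blocks, and operators fixed in advance, quasimonotone and monotone variational inequalities have the same recovery threshold $\Delta(\mu)$. For the sparse signals of Corollary 4.1 it is the threshold of $\ell_1$ minimization. The gain of variational inequalities over convex optimization comes instead from operators that are not subdifferentials, and it already occurs for three-point blocks in the plane. We have shown that this gain is positive but have not estimated its size. In particular, we do not know whether $\Delta_c(\mu)/\Delta(\mu)$ can be arbitrarily large.

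## References

1. Alberti, G., Ambrosio, L.: A geometrical approach to monotone functions in $\mathbb R^n$. *Math. Z.* **230**, 259–316 (1999)
2. Amelunxen, D., Lotz, M., McCoy, M.B., Tropp, J.A.: Living on the edge: phase transitions in convex programs with random data. *Inf. Inference* **3**, 224–294 (2014)
3. Aussel, D., Hadjisavvas, N.: On quasimonotone variational inequalities. *J. Optim. Theory Appl.* **121**, 445–450 (2004)
4. Boucheron, S., Lugosi, G., Massart, P.: *Concentration Inequalities*. Oxford University Press, Oxford (2013)
5. Celentano, M., Montanari, A.: Fundamental barriers to high-dimensional regression with convex penalties. *Ann. Stat.* **50**, 170–196 (2022)
6. Chandrasekaran, V., Recht, B., Parrilo, P.A., Willsky, A.S.: The convex geometry of linear inverse problems. *Found. Comput. Math.* **12**, 805–849 (2012)
7. Donoho, D.L., Johnstone, I., Montanari, A.: Accurate prediction of phase transitions in compressed sensing via a connection to minimax denoising. *IEEE Trans. Inf. Theory* **59**, 3396–3433 (2013)
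8. Donoho, D.L., Tanner, J.: Counting faces of randomly projected polytopes when the projection radically lowers dimension. *J. Am. Math. Soc.* **22**, 1–53 (2009)
9. Galichon, A., Ghoussoub, N.: Variational representations for $N$-cyclically monotone vector fields. *Pac. J. Math.* **269**, 323–340 (2014)
10. Gordon, Y.: On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. In: *Geometric Aspects of Functional Analysis*. Lecture Notes in Math., vol. 1317, pp. 84–106. Springer, Berlin (1988)
11. Moudafi, A.: Viscosity approximation methods for fixed-points problems. *J. Math. Anal. Appl.* **241**, 46–55 (2000)
12. Ofem, A.E., Mebawondu, A.A., Ugwunnadi, G.C., Işık, H., Narain, O.K.: A modified subgradient extragradient algorithm-type for solving quasimonotone variational inequality problems with applications. *J. Inequal. Appl.* (2023)
13. Pesquet, J.-C., Repetti, A., Terris, M., Wiaux, Y.: Learning maximally monotone operators for image recovery. *SIAM J. Imaging Sci.* **14**, 1206–1237 (2021)
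14. Rockafellar, R.T., Wets, R.J.-B.: *Variational Analysis*. Springer, Berlin (1998)
15. Stein, C.: *Approximate Computation of Expectations*. Institute of Mathematical Statistics, Hayward (1986)
16. Stojnic, M.: Various thresholds for $\ell_1$-optimization in compressed sensing (2009). arXiv:0907.3666
17. Traonmilin, Y., Gribonval, R., Vaiter, S.: A theory of optimal convex regularization for low-dimensional recovery. *Inf. Inference* **13** (2024)
18. Wu, Y., Verdú, S.: Optimal phase transitions in compressed sensing. *IEEE Trans. Inf. Theory* **58**, 6241–6263 (2012)
19. Zheng, L., Maleki, A., Weng, H., Wang, X., Long, T.: Does $\ell_p$-minimization outperform $\ell_1$-minimization? *IEEE Trans. Inf. Theory* **63**, 6896–6935 (2017)
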